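# The Price of Fixed Order: Absolute Constants in the Coordination-Memory Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampler that must meet a quota on every run, using only $S$ states of memory, has to draw its program from a shared library. Zhang and Alanwar showed that the optimal selector rate lies between $1/2$ and $8q/p_{\min}$ times a killed spectral profile. For balanced bits they left a gap of a factor four. We improve both bounds. At every width we give an exact information formula for the rate and replace $8q/p_{\min}$ by an asymptotically optimal constant of order $\ln(1/p_{\min})$. At large width, the ratio of rate to profile lies in $[0.592,2]$ for every source. The interval is $[0.65,1.5]$ in rank one and tends to $[8/\pi^2,1]$ as the conservation rank grows. Hence neither endpoint of the earlier binary window is the true constant, and fixed output order costs at least 30% more than programmable order. The converse applies a rearrangement inequality to a tilted path measure. The construction smooths noisy observations of the whole path and repairs its rare failures with finitely many flags.

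## 1 Introduction

Suppose $m$ items pass by once, exactly half must be accepted, and all halves should be about equally likely. A device with a full counter can do this unaided. A device with $S$ states must be assigned a narrow corridor of counts in advance, and many corridors are needed before their mixture resembles the uniform law. The selector rate is the logarithm of the number of such plans, divided by $m$.

Zhang and Alanwar [1] introduced this problem and found the order $S^{-2/r}$ for conservation laws of rank $r$. In the example above, their bounds are $\pi^2/(8S^2)$ and $\pi^2/(2S^2)$ nats to leading order. They also proved that smooth reweighting of their construction cannot lower the upper constant. Progress therefore needs a new converse or a new construction, and we give one of each.

The earlier converse limits the total probability of a corridor. However, the paths that best fit a straight corridor have unusually small low-frequency fluctuations, and the target rarely produces them. Discounting those paths strengthens the bound. The earlier construction positions its corridor using only the past of the path. Since a plan is chosen before any output is emitted, it can also use the future.

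The paper makes three contributions.

- It identifies the rate at every width as a limit of finite optimization problems, with an explicit error bound, and finds the optimal dependence of the spectral upper bound on $p_{\min}$.
- It determines the large-width rate up to an absolute factor for every i.i.d. source. This factor tends to $\pi^2/8<1.24$ in high rank.
- It moves both ends of the binary window and separates fixed from programmable order.

The gap is narrowed but not closed. Table 1 compares the bounds, and Section 4 states what remains open.

## 2 Coordination-memory laws with absolute constants

**Execution model.** We use the model of [1], with rates in nats. Let $X_1,X_2,\dots$ be i.i.d. on $[q]$ with law $p$, where $p_{\min}=\min_ap_a>0$, and write $P^m=p^{\otimes m}$. Symbol $a$ consumes an integer vector $v_a$. After a translation and a change of basis, $v_1=0$ and the differences $v_a-v_b$ generate $\mathbb Z^r$, with $r\ge1$. Let $\bar v$ and $\Sigma$ be the mean and covariance of $v_{X_1}$, and put $Y_t=\sum_{s\le t}v_{X_s}$. The target is
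$$P_m=P^m(\,\cdot\mid E_m),\qquad E_m=\{Y_m=\ell_m\},\qquad P^m(E_m)=e^{-o(m)}.$$
The length $m$ may be restricted to any infinite set.

An *executor of width $S$* has at most $S$ states per layer, an initial law, and kernels $W_t(x_t,s_t\mid s_{t-1})$. A *plan* is an executor all of whose outputs lie in $E_m$. Let $K_m(S,\varepsilon)$ be the least number of width-$S$ plans with a mixture within total variation $\varepsilon$ of $P_m$, and set
$$\mathcal R(S)=\inf_{\varepsilon_m\downarrow0}\limsup_m\frac1m\ln K_m(S,\varepsilon_m).$$

**The earlier law.** Let $(\mathsf Kf)(z)=\sum_{a,b}p_ap_bf(z+v_a-v_b)$, and define
$$\Lambda(S)=\inf\{\langle f,(I-\mathsf K)f\rangle:\ \|f\|_2=1,\ |\operatorname{supp}f|\le S\}.$$
The main theorem of [1] gives
$$\tfrac12\Lambda(S)\le\mathcal R(S)\le\frac{8q}{p_{\min}}\Lambda(S).$$

### 2.1 Core result: the refined spectral law

Call an executor *tracking* if its state at each layer $t$ determines $Y_t$. Every plan is tracking, since one suffix cannot complete two different prefix sums to $\ell_m$ [1]. Let $\mathcal Q_n(S)$ be the set of laws on $[q]^n$ generated by tracking executors of width $S$. Define
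$$w_n(S)=\min\{I(X^n;Z):\ X^n\sim P^n,\ P_{X^n\mid Z}\in\mathcal Q_n(S)\text{ a.s.}\}.$$

Let $\mathbb B\subset\mathbb R^r$ be the centered ball of volume one, with radius $\varrho_r$. Its principal Dirichlet eigenvalue is $\gamma_r=j_r^2/\varrho_r^2$, where $j_r$ is the first positive zero of the Bessel function $J_{r/2-1}$. Thus $\gamma_1=\pi^2$. As $r\to\infty$, we have $j_r\sim r/2$ and $\varrho_r^2\sim r/(2\pi e)$. The natural scale is
$$\Delta=(\det\Sigma)^{1/r}S^{-2/r}.$$

**Theorem 1 (Spectral law with absolute constants).**

**(a)** For all $S$ and $n$,
$$\frac{w_n(S)}n\le\mathcal R(S)\le\frac{w_n(S)+\ln S}n .$$
In particular, $\mathcal R(S)=\lim_n w_n(S)/n$ does not depend on the endpoints $\ell_m$.

**(b)** For all $S$,
$$\mathcal R(S)\le\frac{\ln(1/p_{\min}-1)}{1-2p_{\min}}\,\Lambda(S),$$
where the constant is $2$ if $p_{\min}=1/2$. For uniform $p$ it is optimal up to a factor $1+o(1)$ as $q\to\infty$.

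**(c)** As $S\to\infty$, $\Lambda(S)\sim\gamma_r\Delta$ and
$$c_r^-\le\liminf\frac{\mathcal R(S)}{\Lambda(S)}\le\limsup\frac{\mathcal R(S)}{\Lambda(S)}\le c_r^+ .$$
Here $c_1^-=0.65$ and $c_1^+=1.5$. For $r\ge2$ and an absolute constant $C$,
$$c_r^-=\max\left\{\sqrt{\frac14+\frac1{\pi^2}},\ \frac{2r^2}{\pi^2j_r^2}\right\},\qquad
c_r^+=\min\left\{2,\ 1+C\sqrt{\frac{\ln r}r}\right\}.$$
Hence $c_r^->0.592$ for all $r$, while $c_r^-\to8/\pi^2$ and $c_r^+\to1$.

Proved in Apps. A–E.

**Proof roadmap.** Part (a) reduces both directions to finite blocks. Part (b) applies a sharp logarithmic Sobolev inequality to the channel of [1].

For the converse in (c), we weight paths by the exponential of a quadratic form that cancels the Gaussian penalty on low frequencies. The weighted Gaussian density is still a product of symmetric decreasing functions of linear forms. Rearrangement therefore replaces arbitrary moving state sets by one fixed ball, leaving a Schrödinger eigenvalue to estimate.

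For the construction, the plan observes every prefix sum in Gaussian noise. The likelihood factors over time, so the posterior is a Markov chain. It stays near a two-sided average of the observations, with a residual that is asymptotically an Ornstein–Uhlenbeck process. On the rare blocks where the residual leaves $\mathbb B$, the plan lists the small cells it visits. These cells are small enough to leave room for the flags that verify the list.

### 2.2 Structural consequences: order and covariance volume

**Corollary 2 (Fixed order is strictly more expensive).** For the uniform law on balanced binary strings,
$$(1.3-o(1))\frac{\pi^2}{8S^2}\le\mathcal R(S)\le(3+o(1))\frac{\pi^2}{8S^2}.$$

*Proof.* Here $\Sigma=1/4$, so $\Lambda(S)\sim\pi^2/(4S^2)$. Apply Theorem 1(c). ∎

The corresponding factors in [1] are $1$ and $4$. When each plan may also choose its output order, the rate for odd $S$ is $-\ln\cos\frac{\pi}{2S+1}\sim\pi^2/(8S^2)$ [1]. Fixed order is therefore asymptotically between $1.3$ and $3$ times as expensive.

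**Corollary 3 (Covariance volume sets the memory budget).** Let $B_\eta=\min\{\log_2S:\mathcal R(S)\le\eta\}$. As $\eta\downarrow0$,
$$\frac r2\log_2c_r^--o(1)\le B_\eta-\frac r2\log_2\frac{\gamma_r}\eta-\frac12\log_2\det\Sigma\le\frac r2\log_2c_r^++o(1).$$

*Proof.* Invert Theorem 1(c), using the monotonicity of $\mathcal R$. ∎

In high rank this determines the memory to within $0.152$ bits per conserved quantity. A covariance law with unspecified constants appears in [1] for products of uniform simplex groups. Corollary 3 covers every i.i.d. source in the small-rate limit.

| Regime | Range of $\mathcal R/\Lambda$ in the main theorem of [1] | Range here |
|---|---|---|
| Every width | $[1/2,\ 8q/p_{\min}]$ | upper end $\ln(1/p_{\min}-1)/(1-2p_{\min})$ |
| Large width, any rank | the same | $[0.592,\ 2]$ |
| Large width, rank one | the same; $[1/2,\ 2]$ for fair bits | $[0.65,\ 1.5]$ |
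| Large width, then large rank | the same | $[8/\pi^2,\ 1]$ |

*Table 1. Scope of the improvement. Block length tends to infinity before width.*

## 3 Rank-one numerical audit

The two rank-one constants come from explicit parameter choices and involve no simulation. The converse, with $\mu=10$ and $\theta=1/20$, gives $\liminf\mathcal R/\Delta>6.45$. The construction, with $\mu=24$ and $\tau=1/200$, gives $\limsup\mathcal R/\Delta<14.73$. For comparison, $0.65\pi^2<6.42$ and $1.5\pi^2>14.80$. Appendix E contains the arithmetic.

## 4 Related work and conclusion

**Exact-support generation.** The model, the tracking property, the backward posterior recursion, and the channel in App. B come from [1]. Part (a) adapts the argument for Wyner's common information [2], using channel resolvability [3].

**Coding of Brownian paths.** Dereich and Scheutzow [4] proved that Brownian motion has a sup-norm quantization constant and recorded the bounds $[\pi/\sqrt8,\pi]$. Their lower endpoint is a small-ball bound, like the converse of [1]. Their codewords only need to cover paths, whereas plans must also sample them with bounded memory.

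Our tilt follows the dual form of rate-distortion theory [5]. It uses the reverse water-filling profile behind Berger's quadratic formula for the Wiener process [6], which is where $8/\pi^2$ comes from. The factor two between filtering and smoothing errors is familiar from Gaussian estimation [7].

**Analytic tools.** We use the rearrangement inequality of [8]; see [9] for a related comparison of moving sets with balls. The logarithmic Sobolev constant is from [10]. The asymptotics of $\Lambda$ are a lattice Faber–Krahn statement of a known kind [11], included for completeness.

**Conclusion.** Rank and covariance volume determine the large-width selector rate up to a small absolute factor. We have not determined the exact constant or shown that $\mathcal R(S)/\Lambda(S)$ converges. We also do not treat position-dependent laws or the description length of transition tables.

## Claim-to-proof index

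Theorem 1(a) is proved in App. A, and part (b) in App. B. For part (c), put
$$\underline\kappa=\liminf_{S\to\infty}\mathcal R(S)/\Delta,\qquad\overline\kappa=\limsup_{S\to\infty}\mathcal R(S)/\Delta .$$
Apps. B and C show $\Lambda\sim\gamma_r\Delta$. App. C bounds $\underline\kappa$, Apps. B and D bound $\overline\kappa$, and App. E treats rank one. Throughout,
$$\xi_t=\sqrt\Delta\,\Sigma^{-1/2}(v_{X_t}-\bar v),\qquad V_t=\xi_1+\dots+\xi_t .$$
Each $\xi_t$ has covariance $\Delta I$. Each $V_t$ lies in a translate of a lattice of covolume $1/S$ and mesh $O(\sqrt\Delta)$.

## A The information formula

The set $\mathcal Q_n(S)$ contains all point masses. It is compact, because there are finitely many ways to assign attainable sums to states, and tracking with a given assignment is a closed condition on the kernels. Taking $Z$ to be the posterior law itself gives
$$w_n(S)=\min\left\{\int D(Q\|P^n)\,\nu(dQ):\ \int Q\,\nu(dQ)=P^n\right\},\tag{1}$$
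where $\nu$ ranges over probability measures on $\mathcal Q_n(S)$.

**Lemma A.1 (Local likelihoods).** Fix $s_0$, and let $s_t$ be a function of $(t,s_{t-1},x_t)$ that determines $Y_t$. Let $g(x^n)=\prod_tg_t(s_{t-1},x_t)$ with $g_t\ge0$ and $g\not\equiv0$. If each $s_t$ takes at most $S$ values on $\{g>0\}$, then the law proportional to $gP^n$ belongs to $\mathcal Q_n(S)$.

*Proof.* Set $F_n=1$ and $F_{t-1}(s)=\sum_xp_xg_t(s,x)F_t(s')$, where $s'$ is the successor state. Emit $x$ with probability $p_xg_t(s,x)F_t(s')/F_{t-1}(s)$. These probabilities telescope to the required law. ∎

**Lower bound in Theorem 1(a).** Let $\bar Q=\mathbb EQ_Z$ be a mixture of $K$ plans at distance $\varepsilon_m\to0$ from $P_m$. We have $D(P_m\|P^m)=o(m)$. Passing from $P_m$ to $\bar Q$ changes entropy and cross-entropy by $O(1+m\varepsilon_m)$, so $D(\bar Q\|P^m)=o(m)$. Hence
$$\ln K\ge I(X^m;Z)=\mathbb ED(Q_Z\|P^m)-o(m).$$

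Split the word into $k=\lfloor m/n\rfloor$ blocks and a remainder. Let $Q^{(i)}$ be the law of block $i$ given $Z$ and the preceding symbols. The same kernels generate it from a random state whose sum is known, so $Q^{(i)}\in\mathcal Q_n(S)$. Let $\nu_m$ be the law of $Q^{(i)}$ for uniform $i$. The chain rule gives
$$\ln K\ge k\int D(Q\|P^n)\,\nu_m(dQ)-o(m).$$

The barycenter of $\nu_m$ is the average block marginal of $\bar Q$. By convexity and superadditivity, its divergence from $P^n$ is at most $D(\bar Q\|P^m)/k\to0$. Every weak limit of $\nu_m$ is therefore feasible in (1). Since $D(\cdot\|P^n)$ is continuous, $\mathcal R\ge w_n/n$.

**Upper bound in Theorem 1(a).** We use one-shot resolvability [3], in the form of [1, Eq. (P)]. For a pair $(Z,X)$ with information density $\imath$, and any $K$ and $u$, some $K$ values of $Z$ have an average posterior within total variation
$$\Pr\{\imath>u\}+\tfrac12\sqrt{e^u/K}$$
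of the law of $X$.

Take an optimal $Z$ for $w_n$ and append $Y_n$. The resulting information $I$ is at most $w_n+\ln S$. The posteriors remain in $\mathcal Q_n(S)$, because we have conditioned a Markov chain on an event of its final state. Use independent copies on the $k$ blocks, and reveal the remaining symbols. Each posterior is then a concatenation of width-$S$ executors with known block totals.

The event $E_m$ is determined by this combined variable. Conditioning on it keeps exactly the posteriors that are plans, leaves them unchanged, and adds $\ln P^m(E_m)\le0$ to the information density. Before conditioning, the density is $O(1)$ plus a sum of $k$ i.i.d. terms, bounded above, with mean $I$. It exceeds $k(I+\epsilon)$ with exponentially small probability. This remains true after conditioning on $E_m$. Thus $K=\lceil e^{k(I+2\epsilon)}\rceil$ plans give vanishing error. Let $\epsilon\downarrow0$. ∎

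## B The bound at every width

Let $f\ge0$ have unit norm and at most $S$ support points. Put $\pi_f=f^2$ and $\bar\pi_f(y)=\sum_bp_b\pi_f(y-v_b)$. Following [1], draw $N_0\sim\pi_f$. Given $y=N_{t-1}+v_{X_t}$, choose $B_t=b$ with probability $p_b\pi_f(y-v_b)/\bar\pi_f(y)$, and set $N_t=y-v_b$.

This step resamples the decomposition of $y$ from its posterior, so $(B_t,N_t)\sim p\otimes\pi_f$ by induction. Lemma A.1 applies to $Z=(N_0,B^n)$, with state $N_t$. Bound $I(X^n;Z)$ using the reference law $\pi_f\otimes P^n$ for $Z$. Part (a), with $n\to\infty$, then gives
$$\mathcal R(S)\le\sum_{y,b}p_b\pi_f(y-v_b)\ln\frac{\pi_f(y-v_b)}{\bar\pi_f(y)}=\sum_y\operatorname{Ent}\big[f(y-v_X)^2\big].\tag{2}$$
Here $X\sim p$ and $\operatorname{Ent}[F]=\mathbb E[F\ln F]-\mathbb EF\ln\mathbb EF$.

Diaconis and Saloff-Coste [10, Theorem A.1] proved that every $g:[q]\to\mathbb R$ satisfies
$$\operatorname{Ent}[g(X)^2]\le\frac{\ln(1/p_{\min}-1)}{1-2p_{\min}}\operatorname{Var}[g(X)].\tag{3}$$
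Expanding the variance gives $\sum_y\operatorname{Var}[f(y-v_X)]=\langle f,(I-\mathsf K)f\rangle$. Replacing $f$ by $|f|$ does not increase this form, so (2) and (3) prove the inequality in part (b).

For optimality, take $p$ uniform, the $v_a$ distinct, and $S=1$. Then $\mathcal Q_n(1)$ consists of point masses. Hence $\mathcal R(1)=\ln q$, while $\Lambda(1)=1-1/q$.

**Large width.** Let $g\ge0$ be smooth, with compact support in the interior of $\mathbb B$ and $\int g^2=1$. Take $f(y)\propto g(\sqrt\Delta\,\Sigma^{-1/2}y)$, which has at most $S$ support points for large $S$. Uniformly in $x$,
$$\Delta^{-1}\operatorname{Var}[g(x-\xi_1)]\to|\nabla g(x)|^2,\qquad\Delta^{-1}\operatorname{Ent}[g(x-\xi_1)^2]\to2|\nabla g(x)|^2 .$$
Taylor expansion proves the first limit everywhere and the second on $\{g\ge\epsilon\}$. On $\{g<\epsilon\}$, both sides of the second are $O(\epsilon)+o(1)$, by (3) and the bound $|\nabla g|^2\le C_gg$. Taking Riemann sums and minimizing over $g$ yields
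$$\limsup\Lambda/\Delta\le\gamma_r,\qquad\overline\kappa\le2\gamma_r.\tag{4}$$

## C A tilted rearrangement converse

### C.1 From arbitrary state sets to a ball

Fix $T>0$ and an integer $N$. Put $\tau=T/N$, $h=\lfloor\tau/\Delta\rfloor$, and $\mathbf V=(V_{ih})_{i\le N}$. Let $\mathbf W=(W_{i\tau})_{i\le N}$, where $W$ is standard Brownian motion in $\mathbb R^r$.

The matrix $(\tau^2\min(i,i'))_{i,i'\le N}$ has eigenvalues
$$\lambda_k=\frac{\tau^2}{4\sin^2\frac{(2k-1)\pi}{4N+2}}\ge\Big(\frac T{\pi k}\Big)^2,\qquad 1\le k\le N.$$
Diagonalizing it gives scalar linear combinations $\zeta_k$ of the $W_{i\tau}$ that are independent standard Gaussian vectors, with
$$\tau\sum_i|W_{i\tau}|^2=\sum_k\lambda_k|\zeta_k|^2 .$$
For $g_k\in[0,1]$, define the quadratic form $\phi(\mathbf W)=\frac12\sum_kg_k|\zeta_k|^2$.

**Lemma C.1.** For each $M<\infty$,
$$\limsup_{S\to\infty}\ \sup_{|A_i|\le S}\mathbb E\big[e^{\phi(\mathbf V)\wedge M};\ V_{ih}\in A_i\ \forall i\big]\le\mathbb E\big[e^{\phi(\mathbf W)};\ W_{i\tau}\in\mathbb B\ \forall i\big].$$

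*Proof.* Add to each $V_{ih}$ an independent uniform point of a fundamental lattice cell. The differences of the steps generate the lattice, so the local central limit theorem applies. It gives pointwise convergence of the resulting density to that of $\mathbf W$, and Scheffé's lemma gives convergence in total variation. Each $A_i$ becomes a set of volume at most one. Since $\phi\wedge M$ is Lipschitz, the added points change the weight by $o(1)$.

It remains to maximize $\mathbb E[e^{\phi(\mathbf W)};\,W_{i\tau}\in A_i\ \forall i]$ over sets of volume at most one. Up to a constant, the integrand is
$$\prod_ke^{-(1-g_k)|\zeta_k|^2/2}\prod_i\mathbf 1_{A_i}(W_{i\tau}).$$

The Brascamp–Lieb–Luttinger inequality [8, Theorem 3.4] concerns integrals $\int\prod_kf_k(\sum_ia_{ki}x_i)\,dx$. Here $x_i\in\mathbb R^r$, the $a_{ki}$ are real, and the $f_k\ge0$ have positive superlevel sets of finite volume. It states that replacing every $f_k$ by its symmetric decreasing rearrangement does not decrease the integral.

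Omit the constant factors with $g_k=1$. The other Gaussian factors are already symmetric decreasing, and each $A_i$ is replaced by a ball inside $\mathbb B$. ∎

Let $\gamma_r(s)$ be the lowest Dirichlet eigenvalue of $-\nabla^2-s|x|^2$ on $\mathbb B$. Let $N\to\infty$ through powers of two, and then let $T\to\infty$. Bounded convergence and the Feynman–Kac formula give
$$-\frac1T\ln\mathbb E\Big[e^{\frac{s\tau}2\sum_i|W_{i\tau}|^2};\ W_{i\tau}\in\mathbb B\ \forall i\Big]\longrightarrow\frac{\gamma_r(s)}2.\tag{5}$$

**The profile.** For $|A|\le S$, the $n$th power of the spectral radius of $\mathsf K$ restricted to $A$ is at most the largest $n$-step survival probability in $A$. The walk with kernel $\mathsf K$ has covariance $2\Sigma$ and hence scale $2\Delta$. Applying Lemma C.1 to this walk with $\phi=0$, and then (5), gives
$$\liminf\frac{-\ln(1-\Lambda)}{2\Delta}\ge\frac{\gamma_r}2.$$
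Together with (4), this proves $\Lambda\sim\gamma_r\Delta$.

### C.2 The converse inequality

**Proposition C.2.** For $\mu>0$ and $0<\theta<1$,
$$\underline\kappa\ge\frac{r\mu}\pi\chi(\theta)+\frac{1-\theta}2\,\gamma_r\Big(\frac{\mu^2}{1-\theta}\Big),\qquad
\chi(\theta)=1+\frac{\theta\operatorname{artanh}\sqrt{1-\theta}}{\sqrt{1-\theta}}.\tag{6}$$

*Proof.* Put $n=Nh$ and $\psi=\phi(\mathbf V)\wedge M$. Every $Q\in\mathcal Q_n(S)$ is supported on an event $\mathcal T=\{V_{ih}\in A_i\ \forall i\}$ with $|A_i|\le S$. The Gibbs variational inequality gives
$$D(Q\|P^n)\ge\mathbb E_Q\psi-\ln\mathbb E_{P^n}[e^\psi;\mathcal T].$$
Average this over the optimizer in (1), and use $n\mathcal R\ge w_n$. Letting $S\to\infty$ and then $M\to\infty$, Lemma C.1 yields
$$T\underline\kappa\ge\frac r2\sum_kg_k-\ln\mathbb E\big[e^{\phi(\mathbf W)};\ W_{i\tau}\in\mathbb B\ \forall i\big].$$

Choose $g_k=\min(1,\mu^2\lambda_k)$, and put $\phi_0=\frac{\mu^2\tau}2\sum_i|W_{i\tau}|^2$. Then $\phi_0-\phi=\frac12\sum_k(\mu^2\lambda_k-1)_+|\zeta_k|^2$. By Hölder's inequality, the last expectation is at most
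$$\mathbb E\big[e^{\phi_0/(1-\theta)};\ W_{i\tau}\in\mathbb B\ \forall i\big]^{1-\theta}\prod_k\Big(1+\frac{(\mu^2\lambda_k-1)_+}\theta\Big)^{-r\theta/2}.$$

The function $F(u)=\min(1,u)+\theta\ln(1+(u-1)_+/\theta)$ is increasing. Therefore
$$T\underline\kappa\ge\frac r2\sum_{k\le N}F\Big(\frac{\mu^2T^2}{\pi^2k^2}\Big)-(1-\theta)\ln\mathbb E\big[e^{\phi_0/(1-\theta)};\ W_{i\tau}\in\mathbb B\ \forall i\big].$$
Divide by $T$ and take the limits in (5). The first term tends to $\frac{r\mu}{2\pi}\int_0^\infty F(x^{-2})\,dx$. Integration by parts gives
$$\int_0^\infty F(x^{-2})\,dx=2+\theta\int_0^1\frac{2\,dx}{1-(1-\theta)x^2}=2\chi(\theta).\qquad∎$$

### C.3 Evaluation in every rank

First use $\gamma_r(s)\ge-s\varrho_r^2$ and let $\theta\uparrow1$, so that $\chi\to2$. Then
$$\underline\kappa\ge\max_\mu\Big(\frac{2r\mu}\pi-\frac{\mu^2\varrho_r^2}2\Big)=\frac{2r^2}{\pi^2j_r^2}\,\gamma_r.$$

Next let $f$ be the positive Dirichlet ground state of $\mathbb B$, which is radially decreasing. Integrating $-\nabla^2f=\gamma_rf$ over the ball of radius $|x|$ gives $-x\cdot\nabla\ln f\ge\gamma_r|x|^2/r$. For $\epsilon\ge0$ and $u=fe^{\epsilon|x|^2/2}$, it follows that
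$$-\frac{\nabla^2u}u\ge\gamma_r-\epsilon r+\Big(\frac{2\epsilon\gamma_r}r-\epsilon^2\Big)|x|^2 .$$

For $r\mu\le\gamma_r$, choose $\epsilon$ so that $\gamma_r-\epsilon r=\sqrt{\gamma_r^2-r^2\mu^2}$. The coefficient of $|x|^2$ is then $\mu^2$. A positive supersolution bounds the principal eigenvalue from below, so $\gamma_r(\mu^2)\ge\sqrt{\gamma_r^2-r^2\mu^2}$. Letting $\theta\downarrow0$ in (6) gives
$$\underline\kappa\ge\max_\mu\Big(\frac{r\mu}\pi+\frac12\sqrt{\gamma_r^2-r^2\mu^2}\Big)=\gamma_r\sqrt{\frac14+\frac1{\pi^2}}.$$
This proves the lower bound in Theorem 1(c) for $r\ge2$.

## D A smoothing construction with exact repair

### D.1 Labels

Fix $\mu,\tau>0$. Divide each coordinate axis into cells $\delta(i+[-\frac12,\frac12))$, $i\in\mathbb Z$. For $r\ge2$ take $\delta=1/6$. For $r=1$ take $\delta=1/3$ and $\mathbb B=[-\frac12,\frac12)$, a union of three cells.

Consider a path on a block of time, either discrete or continuous. At *depth* $d$, split the block into $2^d$ dyadic pieces with shared endpoints, rounding the endpoints down in discrete time. Call $d$ *fine* if each coordinate visits at most two cells on each piece. Every sufficiently large depth is fine.

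The *label* of the block is "good" if the path stays in $\mathbb B$. Otherwise the block is bad, and its label records:

- the least fine depth;
- for each piece at that depth and each coordinate, the visited cells and the cells at both endpoints.

Let $J$ be the least fine depth $d$ for which all visited cell indices have absolute value at most $2^d+1$. A bad label determines $J$. A bad label with $J\le d$ is in turn determined by two cell indices per coordinate and depth-$d$ piece, together with the final cells. The number of such labels is thus at most
$$N_d=2^r(2^{d+1}+3)^{r2^{d+1}}.$$

Let $U^\infty$ have $r$ independent stationary Ornstein–Uhlenbeck coordinates, each with covariance $e^{-\mu|t|}/(2\mu)$. Let $\mathcal L_1^\infty$ and $\mathcal L_2^\infty$ be its labels on $[0,\tau]$ and $[\tau,2\tau]$.

**Proposition D.1.**
$$\overline\kappa\le\frac{r\mu}2+\frac1\tau H(\mathcal L_2^\infty\mid\mathcal L_1^\infty).\tag{7}$$

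### D.2 Proof of Proposition D.1

**The auxiliary variable.** Extend $X_t$ to all $t\in\mathbb Z$, and extend $V_t$ by $V_0=0$ and $V_t-V_{t-1}=\xi_t$. Let the $\eta_t$ be independent $N(0,\Delta I)$ vectors, independent of the source. With $\alpha=e^{-\mu\Delta}$, define
$$G_t=V_t+\frac{\eta_t}{\mu\Delta},\qquad\hat V_t=\frac{1-\alpha}{1+\alpha}\sum_{s\in\mathbb Z}\alpha^{|t-s|}G_s,\qquad U_t=V_t-\hat V_t.$$
Summing geometric series gives
$$(1+\alpha)U_t=\sum_{s\le t}\alpha^{t-s+1}\xi_s-\sum_{s>t}\alpha^{s-t}\xi_s-\frac{1-\alpha}{\mu\Delta}\sum_s\alpha^{|t-s|}\eta_s.\tag{8}$$
In particular, $U$ is stationary.

Put $h=\lfloor\tau/\Delta\rfloor$ and $n=kh$. Let $\mathcal L_i$ be the label of $U$ on $\{(i-1)h,\dots,ih\}$. Let $O$ consist of all $(X_s,\eta_s)$ with $s\notin[1,n]$, and set
$$Z=(O,\ Y_n,\ G_1,\dots,G_n,\ \mathcal L_1,\dots,\mathcal L_k).$$

**Width.** The variable $Z$ determines every $G_s$, and hence $\hat V$. Given $Z$, the residual $U_t$ is therefore a known function of $Y_t$. The likelihood of $x^n$ is proportional to
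$$\prod_{t=1}^n\exp\big(-\mu^2\Delta|G_t-V_t(x^n)|^2/2\big)$$
times the indicator that the endpoint and all labels match. We check this indicator with few states.

On a good block the state is $Y_t$. The constraint $U_t\in\mathbb B$ leaves at most $(1+o(1))S$ values, uniformly in $\hat V_t$.

On a bad block, keep one additional flag per coordinate, recording whether it has left its starting cell during the current piece. Each coordinate has at most three possible (cell, flag) pairs. The flags verify the visited sets and are reset after each piece. The visited sets determine those at all smaller depths, so minimality of the depth needs no further check. One more flag records whether the block has left $\mathbb B$.

For $r\ge2$ this uses at most $(2(3\delta)^r+o(1))S\le(1+o(1))S$ states. For $r=1$ the visited cells already certify that the block is bad, so the last flag is unnecessary and the count is $(3\delta+o(1))S=(1+o(1))S$.

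By Lemma A.1, for every fixed $\epsilon>0$ and all large $S$, the posteriors belong to $\mathcal Q_n(\lfloor(1+\epsilon)S\rfloor)$ for every $k$.

**Information.** Since $O$ is independent of $(X^n,G^n)$,
$$I(X^n;Z)\le I(X^n;G^n)+H(Y_n)+H(\mathcal L_1)+(k-1)H(\mathcal L_2\mid\mathcal L_1).$$
Let $M_n=(\min(s,t))_{s,t\le n}$. Gaussian laws maximize entropy at fixed covariance, so
$$I(X^n;G^n)\le\frac r2\ln\det(I+\mu^2\Delta^2M_n).$$
The matrix $M_n$ has determinant one and a tridiagonal inverse. Writing $2\sinh(\vartheta/2)=\mu\Delta$, the three-term determinant recursion gives
$$\det(I+\mu^2\Delta^2M_n)=\frac{\cosh((n+\frac12)\vartheta)}{\cosh(\vartheta/2)}\le e^{n\vartheta}\le e^{n\mu\Delta}.$$
Also $H(Y_n)=O(\ln n)$, and $H(\mathcal L_1)<\infty$ by (11) below. Theorem 1(a), with $k\to\infty$, gives
$$\mathcal R(\lfloor(1+\epsilon)S\rfloor)\le\frac{r\mu\Delta}2+\frac{H(\mathcal L_2\mid\mathcal L_1)}h.\tag{9}$$

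**Passage to the limit.** By (8) and Lindeberg's theorem, the finite-dimensional laws of $U_{\lfloor t/\Delta\rfloor}$ converge to those of
$$\frac12\int_{\mathbb R}e^{-\mu|t-s|}\big(\operatorname{sgn}(t-s)\,dW_s-dW'_s\big),$$
where $W$ and $W'$ are independent Brownian motions. This process has covariance $e^{-\mu|t-t'|}I/(2\mu)$, so it has the law of $U^\infty$.

In (8), the squared coefficients sum to $O(1/\Delta)$ for $U_t$, and to $O(|t-s|)$ for $U_t-U_s$ when $|t-s|\le2h$. The variables $\xi_s$ and $\eta_s$ have $L^8$ norms $O(\sqrt\Delta)$. The Marcinkiewicz–Zygmund inequality and dyadic chaining give, uniformly in large $S$,
$$\mathbb E\max_{0\le t\le2h}|U_t|^8\le C,\qquad
\mathbb E\max_{t_0\le s,t\le t_0+u}|U_t-U_s|^8\le C(u\Delta)^4\quad(u\le2h).\tag{10}$$
Thus the interpolated paths converge in law in the uniform topology.

Almost surely, the values of $U^\infty$ at dyadic times and its coordinatewise extrema on dyadic pieces avoid cell boundaries. Its maximal norm on each block also differs from $\varrho_r$. Under a Skorokhod coupling, $(\mathcal L_1,\mathcal L_2)$ therefore eventually equals $(\mathcal L_1^\infty,\mathcal L_2^\infty)$.

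A depth that is not fine has a piece on which some coordinate oscillates by more than $\delta$. In discrete time, every depth with $2^d\ge h$ is fine. Markov's inequality and (10) give
$$\Pr\{J>d\}\le C8^{-d}.\tag{11}$$

A set of $N$ outcomes with total probability $P$ contributes at most $P\ln(N/P)$ to entropy. Since $\ln N_d=O((d+1)2^d)$, (11) makes the entropy tails of single labels and of pairs uniformly summable. Both entropies therefore converge, and so does $H(\mathcal L_2\mid\mathcal L_1)$. Divide (9) by $\Delta$, let $S\to\infty$, and use monotonicity of $\mathcal R$ before letting $\epsilon\downarrow0$. ∎

### D.3 High rank

For large $r$, take $\tau=1$ and define $\mu$ by
$$\sqrt{2\mu}=\frac{\sqrt r+4\sqrt{\ln r}}{\varrho_r-1}.$$
Then $\mu\to\pi e$. Each coordinate of $U^\infty$ consequently satisfies the continuous-time form of (10) with an absolute constant. Hence $\Pr\{J>d\}\le Cr8^{-d}$.

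Divide $[0,1]$ into $r^3$ equal intervals. At each endpoint, Gaussian concentration gives $\Pr\{|U^\infty|>\varrho_r-1\}\le r^{-8}$. The probability that some coordinate oscillates by more than $r^{-1/2}$ on some interval is at most
$$r\cdot r^3\cdot Cr^{-12}\cdot r^4=Cr^{-4}.$$
Thus $\Pr\{\text{bad}\}\le Cr^{-4}$. Taking a geometric mean of the two bounds gives
$$P_d:=\Pr\{\text{bad},\,J=d\}\le Cr^{-3/2}8^{-d/2}.$$

Since $\ln N_d\le Cr(d+1)2^d$,
$$H(\mathcal L_2^\infty)\le\Pr\{\text{bad}\}+\sum_dP_d\ln(N_d/P_d)=O(r^{-1/2}).$$
Now (7) and $j_r\ge r/2-1$ yield
$$\overline\kappa\le\frac{r^2}{4\varrho_r^2}\Big(1+O\big(\sqrt{\ln r/r}\big)\Big)\le\gamma_r\Big(1+O\big(\sqrt{\ln r/r}\big)\Big).$$
Together with (4), this proves the upper bound in Theorem 1(c) for $r\ge2$, after enlarging $C$ to cover small ranks.

## E Rank-one constants

### E.1 Lower bound

Take $\mu=10$ and $\theta=1/20$ in (6), so that $s=\mu^2/(1-\theta)=2000/19$. Consider $\mathsf H=-\partial_x^2-sx^2$ on even Dirichlet functions on $[-\frac12,\frac12]$. Its second eigenvalue is at least $9\pi^2-s/4>62.51$.

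Temple's inequality [12, Theorem XIII.5] states the following. If a unit vector $f$ has mean energy $E=\langle f,\mathsf Hf\rangle$ below a lower bound $E_2$ for the second eigenvalue, then the first eigenvalue is at least
$$E-\frac{\|\mathsf Hf\|^2-E^2}{E_2-E}.$$

For $f=\sqrt2\cos\pi x$, the second and fourth moments of $f^2$ are
$$m_2=\frac1{12}-\frac1{2\pi^2},\qquad m_4=\frac1{80}-\frac1{4\pi^2}+\frac3{2\pi^4}.$$
Hence $E=\pi^2-sm_2=6.4303\ldots$ and $\|\mathsf Hf\|^2-E^2=s^2(m_4-m_2^2)<16.64$. It follows that $\gamma_1(s)>6.133$. Since $\chi(1/20)>1.1117$,
$$\underline\kappa>\frac{11.117}\pi+0.475\cdot6.133>6.45>0.65\pi^2 .$$

### E.2 Two Ornstein–Uhlenbeck estimates

Write $\varphi$ for the standard normal density and $\bar\Phi$ for its upper tail, so that $\bar\Phi(a)\le\varphi(a)/a$ for $a>0$.

**Lemma E.1.** In rank one, for $x>0$ and $a=x\sqrt{2\mu}$,
$$\Pr\Big\{U_0^\infty<x\le\max_{[0,\tau]}U^\infty\Big\}\le\frac{\varphi(a)}a(1+a^2\mu\tau).\tag{12}$$
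Moreover, on an interval of length $u$,
$$\Pr\{\operatorname{osc}U^\infty>x\}\le16\,\bar\Phi(x/\sqrt u).\tag{13}$$

*Proof.* Rescale to the process with generator $\partial_y^2-y\partial_y$, level $a$, and horizon $\mu\tau$. Let $F(t,y)$ be the probability, starting from $y<a$, of not hitting $a$ by time $t$. The backward equation gives
$$-\frac d{dt}\int_{-\infty}^aF(t,y)\varphi(y)\,dy=\varphi(a)\,|\partial_yF(t,a)|.$$

Below $a$, the drift is at least $-a$. Hence $F\le F_0$, where $F_0$ is the same probability for the generator $\partial_y^2-a\partial_y$. Both functions vanish at $y=a$. The first-passage density of Brownian motion with drift therefore gives
$$|\partial_yF(t,a)|\le|\partial_yF_0(t,a)|=a+\int_t^\infty\frac{e^{-a^2s/4}}{\sqrt{4\pi s^3}}\,ds.$$
The integral of the right side over $[0,\mu\tau]$ is at most $a\mu\tau+1/a$. This proves (12).

For (13), we use the forward-backward decomposition of Lyons and Zheng [13]. By reversibility, each of the two processes $U_t^\infty-U_0^\infty\pm\mu\int_0^tU_s^\infty\,ds$ is a standard Brownian motion, and their average is $U_t^\infty-U_0^\infty$. If $U^\infty$ oscillates by more than $x$, one of them has a rise or a fall exceeding $x$. By Lévy's theorem and reflection, each of these four events has probability at most $4\bar\Phi(x/\sqrt u)$. ∎

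### E.3 Upper bound

Take $\mu=24$ and $\tau=1/200$. The level $x=1/2$ corresponds to $a^2=12$, and $\mu\tau=0.12$. Since $\varphi(a)/a<2.855\cdot10^{-4}$, (12) gives
$$\Pr\{\text{starts outside }\mathbb B\}\le5.71\cdot10^{-4},\qquad
\Pr\{\text{starts inside, bad}\}\le\beta:=1.4\cdot10^{-3}.$$

Put $a_d=\sqrt{48}\,(2^d+\frac32)/3$. Equations (12) and (13) give
$$\Pr\{J>d\}\le16\cdot2^d\,\bar\Phi\Big(\frac{\sqrt{200\cdot2^d}}3\Big)+\frac{2\varphi(a_d)}{a_d}(2+0.12a_d^2).$$
This is at most $2.1\cdot10^{-5}$ for $d=0$, and at most $10^{-9d}$ for $d\ge1$.

The label $\mathcal L_1^\infty$ determines whether the second block starts inside $\mathbb B$. If it starts outside, the label also determines its starting cell. We bound the conditional entropy by cross-entropy with the following weights, where $\epsilon=4\cdot10^{-5}$.

- From an inside start, give "good" weight $1-\beta-\epsilon$. There are four bad labels with $J=0$, specified by the exit side and the final cell. Give each weight $\beta/4$.
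- From cell $2$ or $-2$, there are three labels with $J=0$. The path either stays in that cell, or also visits the adjacent inner cell and ends in one of the two. Give each weight $(1-\epsilon)/3$.
- From any start, give each bad label with $J=d\ge1$ weight $\epsilon2^{-d}/N_d$.

For each start, the weights sum to at most one and cover every possible label. Since $N_1=4802$, the contributions are as follows.

| Labels | Contribution to cross-entropy | Upper bound |
|---|---|---|
| Good | $-\ln(1-\beta-\epsilon)$ | $0.001442$ |
| Bad, $J=0$, inside start | $\beta\ln(4/\beta)$ | $0.011141$ |
| Bad, $J=0$, outside start | $5.71\cdot10^{-4}\ln(3/(1-\epsilon))$ | $0.000628$ |
| Bad, $J=1$ | $2.1\cdot10^{-5}\ln(2N_1/\epsilon)$ | $0.000406$ |
| Bad, $J\ge2$ | $\sum_{d\ge2}10^{-9(d-1)}\ln(2^dN_d/\epsilon)$ | $0.000001$ |

Thus $H(\mathcal L_2^\infty\mid\mathcal L_1^\infty)<0.01362$, and (7) gives
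$$\overline\kappa<12+200\cdot0.01362<14.73<1.5\pi^2 .$$
This completes the proof of Theorem 1. ∎

## References

[1] Z. Zhang and A. Alanwar. The cost of conservation: coordination-memory laws for exact-support generation. arXiv:2609.26126, 2026.

[2] A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21, 1975.

[3] T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inform. Theory* 39, 1993.

[4] S. Dereich and M. Scheutzow. High-resolution quantization and entropy coding for fractional Brownian motion. *Electron. J. Probab.* 11, 2006.

[5] I. Csiszár. On an extremum problem of information theory. *Studia Sci. Math. Hungar.* 9, 1974.

[6] T. Berger. Information rates of Wiener processes. *IEEE Trans. Inform. Theory* 16, 1970.

[7] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51, 2005.

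[8] H. J. Brascamp, E. H. Lieb, and J. M. Luttinger. A general rearrangement inequality for multiple integrals. *J. Funct. Anal.* 17, 1974.

[9] Y. Peres and P. Sousi. An isoperimetric inequality for the Wiener sausage. *Geom. Funct. Anal.* 22, 2012.

[10] P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* 6, 1996.

[11] Y. Shlapentokh-Rothman. An asymptotic Faber–Krahn inequality for the combinatorial Laplacian on $\mathbb Z^2$. arXiv:1008.4092, 2010.

[12] M. Reed and B. Simon. *Methods of Modern Mathematical Physics IV: Analysis of Operators.* Academic Press, 1978.

[13] T. J. Lyons and W. A. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.
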